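# The Complete Pre-order Polytope: Hardness of Separating Semi-fences and Inequalities with Small Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P^n$ be the convex hull of the incidence vectors of the complete pre-orders on $n$ nodes. Gurgel and Wakabayashi proved that separating the semi-$k$-fence inequalities of $\mathcal P^n$ is $\mathcal{NP}$-complete. They asked for the complexity of this problem at points satisfying both the triangle- and the total-inequalities. We show that it remains $\mathcal{NP}$-complete, as a consequence of a gap theorem. For every fixed rational $0<\varepsilon<1$, it is $\mathcal{NP}$-hard to distinguish points that violate a semi-$k$-fence inequality from points that satisfy *every* valid inequality with integer coefficients of absolute value at most $n^{\varepsilon/6}$. This holds even for points that satisfy all valid inequalities on at most $n-n^{\varepsilon}$ nodes and survive $\Omega(n)$ rounds of Sherali–Adams and $\Omega(\sqrt n)$ rounds of Lasserre. The same result holds for the fence inequalities of the linear ordering polytope. The bound $n^{\varepsilon/6}$ cannot be raised to $n^3$ unless $\mathcal{NP}=\text{co-}\mathcal{NP}$.

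**Keywords:** Complete pre-order, weak order polytope, linear ordering polytope, fence inequality, separation problem, $\mathcal{NP}$-complete.

## 1. Introduction and basic notation

Let $D_n=(V_n,A_n)$ be the complete digraph on $n$ nodes. A *complete pre-order*, or *weak order*, is a transitive set of arcs containing at least one of $uv$, $vu$ for all distinct nodes $u,v$. It is a *linear order* if it always contains exactly one of them. We write a linear order as a sequence of nodes, and $x^O$ denotes the incidence vector of $O$.

The convex hulls of the incidence vectors of the complete pre-orders and of the linear orders are denoted by $\mathcal P^n$ and $\mathcal P^n_{LO}$. The second polytope is the face of the first given by the equations
$$x_{uv}+x_{vu}=1\qquad(u\ne v).\tag{1}$$
In particular, an inequality valid for $\mathcal P^n$ is valid for $\mathcal P^n_{LO}$. The usual relaxation $Q^n$ of $\mathcal P^n$ is defined by the bounds $0\le x_{uv}\le1$, the *total-inequalities* $x_{uv}+x_{vu}\ge1$ and the *triangle-inequalities* $x_{uv}+x_{vw}-x_{uw}\le1$.

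Gurgel and Wakabayashi [1996] introduced the semi-$k$-fence facets of $\mathcal P^n$. They proved that separating them is $\mathcal{NP}$-complete, even if the triangle-inequalities hold (their Theorems 10 and 11). The points in their reductions violate total-inequalities, so they never arise in a cutting plane algorithm that starts from $Q^n$. Their Remark 1 asks what happens for points of $Q^n$. Many further facets have been found since; see Doignon and Fiorini [2002], Fiorini and Fishburn [2004], Doignon and Rexhep [2016] and Escobedo and Yasmin [2020]. To our knowledge the question has remained open.

We answer it and strengthen the hardness result in two ways. Fix a rational $\varepsilon\in(0,1)$.

- Separation remains hard at points that satisfy (1) and all valid inequalities on at most $n-n^\varepsilon$ nodes, and that lie in high levels of the Sherali–Adams and Lasserre hierarchies.
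- Separation is hard for *every* class of valid inequalities that contains the semi-fences and has integer coefficients of absolute value at most $n^{\varepsilon/6}$. An example is the class of all facet-defining inequalities with coefficients in $\{0,\pm1\}$.

Section 2 describes the points from which our instances are built. Section 3 proves a gap version of the exact hitting set problem. Section 4 contains the main result (Theorem 6) and shows that its coefficient bound cannot be raised to $n^3$ unless $\mathcal{NP}=\text{co-}\mathcal{NP}$ (Theorem 8).

The *coefficients* of an inequality $a^\top x\le a_0$ are the entries of $a$. Its *nodes* are the ends of the arcs with nonzero coefficient, and its *slack* at $x$ is $a_0-a^\top x$. We write $x(u,v)$ for $x_{uv}$ when convenient, $w(U)$ for $\sum_{e\in U}w(e)$, and $[N]$ for $\{1,\dots,N\}$.

## 2. Fences and a family of points of $\mathcal P^n_{LO}$

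**Definition 1.** Let $k\ge3$ and let $u_1,\dots,u_k,v_1,\dots,v_k$ be distinct nodes. They induce the *$k$-fence inequality*
$$\sum_{j}x(u_j,v_j)+\sum_{j\ne l}x(v_l,u_j)\le k^2-k+1$$
and the *semi-$k$-fence inequality*
$$x(u_k,v_k)-\sum_{j<k}x(v_j,u_j)+\sum_{j\ne l}x(v_l,u_j)\le k^2-2k+2 .$$

The first defines a facet of $\mathcal P^n_{LO}$ (Grötschel, Jünger and Reinelt [1985]), and the second a facet of $\mathcal P^n$ (Gurgel and Wakabayashi [1996]). At a point satisfying (1), both have slack
$$1-\sum_jx(u_j,v_j)+\sum_{j\ne l}x(u_j,v_l).\tag{2}$$

Doignon, Fiorini and Joret [2006] unified several generalizations of the fences. Given a graph $G$ on $[k]$ with positive integer node weights $a_j$, their *graphical inequality* is
$$\sum_j a_j\,x(u_j,v_j)-\sum_{jl\in EG}\big(x(u_j,v_l)+x(u_l,v_j)\big)\le a_0,$$
where $a_0$ is the least value that makes it valid for $\mathcal P^n_{LO}$. Modulo (1), a complete graph with unit weights gives a fence, and a complete graph with equal weights gives a reinforced fence.

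### 2.1 Orders associated with subsets

Orders of the following kind are standard in the study of fences; see the paper just cited and Fiorini [2006].

Let $n=2N$ and $V_n=\{s_1,\dots,s_N,t_1,\dots,t_N\}$. For $J\subseteq[N]$, the linear order $O_J^+$ consists of three blocks:

1. the nodes $t_j$ with $j\notin J$;
2. the consecutive pairs $s_j,t_j$ with $j\in J$;
3. the nodes $s_j$ with $j\notin J$.

Within each block the indices increase. The order $O_J^-$ is defined in the same way, with decreasing indices. Put
$$y^J:=\tfrac12\big(x^{O_J^+}+x^{O_J^-}\big)\in\mathcal P^n_{LO}.$$
If $z$ is the incidence vector of $J$, then for $j\neq l$
$$\begin{aligned}
y^J(s_j,t_j)&=z_j, & y^J(s_j,t_l)&=\tfrac12z_jz_l,\\
y^J(s_j,s_l)&=\tfrac12(1+z_j-z_l), & y^J(t_j,t_l)&=\tfrac12(1-z_j+z_l).
\end{aligned}\tag{3}$$
The remaining coordinates are determined by (1). Let
$$\theta(m):=\tfrac12(m-1)(m-2).$$

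**Lemma 2.** Let $K\subseteq[N]$ with $|K|\ge3$. The fence and semi-fence inequalities induced by the pairs $(s_j,t_j)$, $j\in K$, have slack $\theta(|J\cap K|)$ at $y^J$.

**Proof.** Put $m=|J\cap K|$. By (2) and (3), the slack is $1-m+m(m-1)/2=\theta(m)$. ∎

The next lemma will let us give $y^\emptyset$ a negative weight that cannot be detected once a suitable node is deleted.

**Lemma 3.** Let $i,h,h'\in[N]$ be distinct and let $v\in\{s_i,t_i\}$. On the arcs not incident with $v$, the vector
$$y^{\{i\}}+y^{\{h\}}+y^{\{h'\}}-y^\emptyset$$
agrees with a sum of two points of $\mathcal P^n_{LO}$.

**Proof.** Reversing all orders and exchanging each $s_j$ with $t_j$ preserves $\mathcal P^n_{LO}$ and fixes every $y^J$. So we may assume that $v=s_i$.

For $X\subseteq[N]\setminus\{i\}$, let $\delta^X$ be the vector with entries $\frac12$ on $(t_l,t_i)$ and $-\frac12$ on $(t_i,t_l)$ for $l\in X$, and zero elsewhere.

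We claim that $y^{\{g\}}+\delta^X\in\mathcal P^n_{LO}$ whenever $g\notin X\cup\{i\}$. Put $R=[N]\setminus(X\cup\{i,g\})$. Replace the first block of $O^+_{\{g\}}$ by $\langle t_R,t_X,t_i\rangle$, where $t_R$ and $t_X$ list the corresponding nodes by increasing index. Replace the first block of $O^-_{\{g\}}$ by $\langle t_X,t_i,t_R\rangle$, now with decreasing indices. In both new orders $t_i$ follows all of $t_X$, and every other pair of nodes in the block is ordered oppositely in the two. Their average is therefore $y^{\{g\}}+\delta^X$, which proves the claim.

By (3), on the arcs not incident with $s_i$ we have
$$y^{\{i\}}-y^\emptyset=\delta^{[N]\setminus\{i,h\}}+\delta^{\{h\}}.$$
The required points are thus $y^{\{h\}}+\delta^{[N]\setminus\{i,h\}}$ and $y^{\{h'\}}+\delta^{\{h\}}$. ∎

### 2.2 An interpolation inequality

Lee, Prakash, de Wolf and Yuen [2016] showed that $\theta(z_1+\dots+z_L)$ has sum-of-squares degree $\Omega(\sqrt L)$ on the cube. We need an explicit witness for this fact. We obtain one by interpolating at multiples of squares, an idea used by Špalek [2008].

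**Lemma 4.** Let $60\le L\le n/2$ and $D=\lfloor\sqrt{L/8}\rfloor$. For $1\le r\le D$, let $m_r=8r^2$, and let $\nu_r$ be the least integer multiple of $n^{-3}$ that is at least $1/(2r^2\theta(m_r))$. Then

(i) $\sum_r\nu_r\,\theta(m_r)<9/10$;

(ii) every real polynomial $P$ of degree at most $D+1$ satisfies
$$P(0)^2\le 60P(1)^2+60P(2)^2+\sum_r\nu_rP(m_r)^2 .$$

**Proof.** (i) The sum is at most $\pi^2/12+DL^2/(2n^3)\le\pi^2/12+1/16<9/10$.

(ii) Lagrange interpolation at $1,2,m_1,\dots,m_D$ gives
$$P(0)=\lambda'P(1)+\lambda''P(2)+\sum_r\lambda_rP(m_r),$$
where
$$\lambda'=2\prod_r\frac{m_r}{m_r-1},\qquad \lambda''=-\prod_r\frac{m_r}{m_r-2},\qquad \lambda_r=\frac1{\theta(m_r)}\prod_{s\ne r}\frac{s^2}{s^2-r^2}.$$
Since $\prod_r(1-2/m_r)\ge1-\pi^2/24>1/2$, we have $|\lambda'|\le4$ and $|\lambda''|\le2$. Also
$$|\lambda_r|=\frac{1}{\theta(m_r)}\cdot\frac{2\,(D!)^2}{(D-r)!\,(D+r)!}\le\frac2{\theta(m_r)} .$$
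Using $\theta(m_r)\ge21r^4$, we obtain
$$\frac{\lambda'^2+\lambda''^2}{60}+\sum_r\frac{\lambda_r^2}{\nu_r}\le\frac13+\frac8{21}\cdot\frac{\pi^2}6<1 .$$
The assertion follows from the Cauchy–Schwarz inequality. ∎

## 3. Exact hitting sets and their multiples

Let $H=(C,\mathcal E)$ be a hypergraph with nonempty edges. For an integer $q\ge1$, a *$q$-solution* of $H$ is a function $w:C\to\mathbb Z_{\ge0}$ with $w(E)=q$ for all $E\in\mathcal E$. In Section 4, a violated inequality with small coefficients will yield a $q$-solution with small $q$. We therefore need instances in which such a solution already implies satisfiability.

The reduction below tabulates the values of a polynomial that encodes an assignment, and requires the power sums of the table to have low degree. This device comes from the proof of polynomial-factor hardness of the closest vector problem by OpenAI [2026, Chapter 7]; see also Hair and Sahai [2026]. Newton's identities were used in a related way by Bennett and Peikert [2023]. We adapt the device to nonnegative integer solutions, for which unique factorization is enough to recover an assignment.

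**Lemma 5.** There is a constant $c$ with the following property. Given a 3-CNF formula $\varphi$ with at most $\ell$ variables and at most $\ell$ clauses, $\ell\ge2$, and an integer $Q\ge1$, one can construct in time polynomial in $\ell$ and $Q$ a hypergraph $H=(C,\mathcal E)$ with $|C|\le c\,\ell^6Q^5$ such that:

(i) if $\varphi$ is satisfiable, some $A\subseteq C$ with $|A|=|C|/2$ meets every edge exactly once;

(ii) if $H$ has a $q$-solution with $1\le q\le Q$, then $\varphi$ is satisfiable.

**Proof.** We may assume that $\varphi$ has exactly $\ell$ variables and at least one clause. Choose a prime $p$ with $\ell Q<p\le2\ell Q$. Throughout, $0^0=1$.

*Two building blocks.* To impose a *balance equation* $w(U)=w(U')$, we add a new element $e$ and the edges $U\cup\{e\}$ and $U'\cup\{e\}$. Every $q$-solution then satisfies the equation. Conversely, a 0/1 function with $w(U)=w(U')\le1$ extends to $e$ so that both edges have value 1.

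A *network* is a layered digraph, possibly with parallel arcs, whose layer 0 consists of a single source. Its arcs are elements of $C$. The arcs leaving the source form an edge, and at each node of an intermediate layer we impose the balance equation between the entering and the leaving arcs. On a network, a $q$-solution is an integral flow. Hence it is a sum of $q$ paths from the source to the last layer.

*Assignment networks.* For $\xi\in\{0,1\}^i$ put
$$f_\xi(X)=\sum_{h=1}^i\xi_hX^{h-1}\in\mathbb F_p[X].$$
For a clause $\Gamma$, let $\sigma_\Gamma(\xi)$ be 1 if assigning $\xi$ to the first $i$ variables makes a literal of $\Gamma$ true, and 0 otherwise.

For each clause $\Gamma$ and each $\tau\in\mathbb F_p$ we build a network $\mathcal N(\Gamma,\tau)$. Its source is $(0,0,0)$, and its other nodes are the triples $(i,\eta,\sigma)\in[\ell]\times\mathbb F_p\times\{0,1\}$. For $i<\ell$ and $b\in\{0,1\}$, an arc labelled $b$ goes from $(i,\eta,\sigma)$ to $(i+1,\eta+b\tau^i,\sigma')$. Here $\sigma'=1$ exactly when $\sigma=1$ or giving variable $i+1$ the value $b$ satisfies $\Gamma$. We then delete all nodes $(\ell,\eta,0)$.

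Thus a path from the source with label sequence $\xi\in\{0,1\}^i$ ends at $(i,f_\xi(\tau),\sigma_\Gamma(\xi))$. Write $w_{\Gamma,\tau}(i,\eta,\sigma;b)$ for the value of $w$ on the arc labelled $b$ leaving $(i,\eta,\sigma)$, and let it be 0 if there is no such arc. We impose two conditions.

(A) For all $\tau$ and $\eta$, the flow into $(\ell,\eta,1)$ in $\mathcal N(\Gamma,\tau)$ is the same for all clauses $\Gamma$.

(B) For all $\Gamma,\sigma,b$, all $0\le i<\ell$ and all $0\le e\le Q$, the function
$$\tau\longmapsto\sum_{\eta\in\mathbb F_p}\eta^e\,w_{\Gamma,\tau}(i,\eta,\sigma;b)\in\mathbb F_p$$
is given by a polynomial of degree at most $e\ell$.

Condition (A) consists of balance equations. For (B), note that the polynomial functions of degree at most $e\ell$ form a subspace of $\mathbb F_p^{\,p}$. Each instance of (B) therefore amounts to at most $p$ congruences
$$\sum_{j=1}^r\gamma_j\,w(\alpha_j)\equiv0\pmod p,\tag{4}$$
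where $\alpha_1,\dots,\alpha_r$ are arcs and $1\le r\le p^2$.

*Congruence networks.* For each congruence (4) we build a network with source $(0,0)$ and further nodes $(j,\eta)\in[r]\times\mathbb F_p$. An arc labelled $b\in\{0,1\}$ goes from $(j-1,\eta)$ to $(j,\eta+b\gamma_j)$. We delete the nodes $(r,\eta)$ with $\eta\neq0$. For each $j$, a balance equation makes the total value of the arcs labelled 1 that enter layer $j$ equal to $w(\alpha_j)$.

The labels of each path to the last layer satisfy $\sum_j\gamma_jb_j\equiv0$. Summing over $q$ paths shows that every $q$-solution satisfies (4). Conversely, 0/1 values $w(\alpha_j)$ satisfying (4) are the labels of such a path.

Finally, for each element $e$ created so far, we add a new element $\bar e$ and the edge $\{e,\bar e\}$.

There are $O(\ell^2Qp)$ congruence networks, each of size $O(p^3)$, and the rest of the construction has size $O(\ell^2p^2)$. Hence $|C|=O(\ell^6Q^5)$.

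(i) Let $\xi$ satisfy $\varphi$, and select the path labelled $\xi$ in every assignment network. Then (A) holds. Each function in (B) is either zero or $f_{\xi'}(\tau)^e$ for a prefix $\xi'$ of $\xi$, so (B) holds too. By the observations above, the selection extends to a 1-solution of $H$. Because of the edges $\{e,\bar e\}$, this solution selects exactly half of $C$.

(ii) Let $w$ be a $q$-solution with $q\le Q$, and fix a clause $\Gamma$. We prove the following statement by induction on $i$.

> There is a multiset $\mathcal X_i$ of $q$ strings of length $i$ such that, for all $\tau,\eta,\sigma$, the flow through $(i,\eta,\sigma)$ in $\mathcal N(\Gamma,\tau)$ is the number of $\xi\in\mathcal X_i$ with $f_\xi(\tau)=\eta$ and $\sigma_\Gamma(\xi)=\sigma$.

Here absent nodes have flow 0. For $i=0$, take $q$ copies of the empty string.

Suppose the statement holds for some $i<\ell$. Fix $\sigma$, and let $\mathcal X^\sigma$ consist of the strings of $\mathcal X_i$ with $\sigma_\Gamma(\xi)=\sigma$. Let $M_{b,\tau}$ be the multiset containing each $\eta\in\mathbb F_p$ with multiplicity $w_{\Gamma,\tau}(i,\eta,\sigma;b)$. By flow conservation, $M_{0,\tau}$ and $M_{1,\tau}$ together form the multiset $\{f_\xi(\tau):\xi\in\mathcal X^\sigma\}$.

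The size of $M_{b,\tau}$ is at most $q<p$. By (B) with $e=0$, it is therefore a number $\kappa_b$ independent of $\tau$. By (B) again, the $e$-th power sum of $M_{b,\tau}$ is a polynomial in $\tau$ of degree at most $e\ell$, for each $e\le\kappa_b$. Since $\kappa_b<p$, Newton's identities give the same conclusion for the $e$-th elementary symmetric function. Hence there is $R_b\in\mathbb F_p[X,Y]$, monic in $Y$ and of degree at most $\kappa_b\ell$ in $X$, with
$$R_b(\tau,Y)=\prod_{\eta\in M_{b,\tau}}(Y-\eta)\qquad\text{for all }\tau\in\mathbb F_p .$$
It follows that
$$R_0(X,Y)\,R_1(X,Y)=\prod_{\xi\in\mathcal X^\sigma}\big(Y-f_\xi(X)\big),$$
because the two sides agree for every $X=\tau\in\mathbb F_p$ and have degree at most $q\ell<p$ in $X$.

The factors on the right are irreducible. By unique factorization, $\mathcal X^\sigma$ splits into two multisets $\mathcal X^{\sigma,0}$ and $\mathcal X^{\sigma,1}$ with $R_b=\prod_{\xi\in\mathcal X^{\sigma,b}}(Y-f_\xi)$. So for every $\tau$, the value $w_{\Gamma,\tau}(i,\eta,\sigma;b)$ is the number of $\xi\in\mathcal X^{\sigma,b}$ with $f_\xi(\tau)=\eta$. Appending $b$ to each string of $\mathcal X^{\sigma,b}$, for all $\sigma$ and $b$, gives the required multiset $\mathcal X_{i+1}$.

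Denote the final multiset by $\mathcal X(\Gamma)$. All its members satisfy $\Gamma$, since the nodes $(\ell,\eta,0)$ were deleted. By (A) and the same degree bound, the polynomial $\prod_{\xi\in\mathcal X(\Gamma)}(Y-f_\xi(X))$ does not depend on $\Gamma$. As $\xi\mapsto f_\xi$ is injective on $\{0,1\}^\ell$, neither does $\mathcal X(\Gamma)$. Any member of this nonempty multiset satisfies $\varphi$. ∎

## 4. Complexity of the separation problem

Gurgel and Wakabayashi [1996] considered the following problem, called SFENCE.

*Instance:* A rational point $x\in[0,1]^{A_n}$ and an integer $k$ with $3\le k\le n/2$.

*Question:* Does $x$ violate a semi-$k$-fence inequality?

Their reduction from CLIQUE builds on one by Müller [1996] for reinforced fences of the acyclic subgraph polytope. They also observed that Müller's construction applies to the fences of $\mathcal P^n_{LO}$ when the input point is unrestricted.

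Hardness for one class of inequalities does not by itself imply hardness for a larger class, as Finet and Drouin-Touchette [2026] point out for the comb inequalities of the travelling salesman polytope. Part (d) of the next theorem provides what is needed for such an implication.

A *signed representation* of $x$ is a real function $\rho$ on the linear orders of $D_n$ with $\sum_O\rho(O)=1$ and $\sum_O\rho(O)x^O=x$.

**Theorem 6 (Main Theorem).** Fix a rational $\varepsilon\in(0,1)$. There is a polynomial-time algorithm that transforms a 3-CNF formula $\varphi$ into an instance $(x,k)$ of SFENCE on $n$ nodes with the following properties. The entries of $x$ have a common denominator bounded by a polynomial in $n$, and:

(a) The point $x$ satisfies (1) and every inequality valid for $\mathcal P^n_{LO}$ that has at most $n-n^\varepsilon$ nodes. In particular, $x\in Q^n$.

(b) The point $x$ has a signed representation $\rho$ such that

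- (b₁) the marginal of $\rho$ on the linear orders of any set of at most $n/3$ nodes is nonnegative;
- (b₂) $\sum_O\rho(O)\,g(x^O)^2\ge0$ for every real polynomial $g$ of degree at most $\sqrt n/10$.

(c) If $\varphi$ is satisfiable, then $x$ violates a semi-$k$-fence inequality and a $k$-fence inequality.

(d) If $\varphi$ is unsatisfiable, then $x$ satisfies every inequality valid for $\mathcal P^n_{LO}$ with integer coefficients of absolute value at most $n^{\varepsilon/6}$. This remains true if the bound is waived on a set of pairwise node-disjoint arcs.

Property (b) says that $x$ survives $\Omega(n)$ rounds of Sherali–Adams and $\Omega(\sqrt n)$ rounds of Lasserre applied to $Q^n$, with or without the equations (1). Indeed, let $h$ be the slack of an inequality defining $Q^n$. The product of $h$ with $r$ factors of the form $x_{uv}$ or $1-x_{uv}$ is a nonnegative function of the order induced on at most $2r+3$ nodes, so (b₁) applies. Moreover, $h$ takes only the values 0 and 1 on linear orders. Thus $hg^2=(hg)^2$ on linear orders, and (b₂) applies.

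**Proof.** Let $\varphi$ have at most $\ell$ variables and at most $\ell$ clauses, $\ell\ge2$. For a sufficiently large integer constant $c_1$, put
$$n=2(c_1\ell)^{\lceil36/\varepsilon\rceil},\qquad N=n/2,\qquad B=\lfloor n^{\varepsilon/6}\rfloor .$$
Apply Lemma 5 with $Q=4B$ to obtain $H=(C,\mathcal E)$. Since $n^{\varepsilon/6}\ge(c_1\ell)^6$, the choice of $c_1$ gives
$$|C|\le 4^5c\,\ell^6n^{5\varepsilon/6}\le n^\varepsilon/6 .$$
Let $L=N-|C|$ and $I=[L]$, and identify $C$ with $[N]\setminus I$. Then
$$L>n/3\qquad\text{and}\qquad 2L>n-n^\varepsilon.$$
We may also assume that $L\ge60$ and $n-n^\varepsilon\ge3$. Put $k=L+|C|/2$.

Let $\mathcal F$ be the family consisting of

- all subsets of $[N]$ of size 1 or 2 that meet $I$;
- the sets $E$ and $E\cup\{1\}$, for all $E\in\mathcal E$.

With $D$, $m_r$ and $\nu_r$ as in Lemma 4, define weights on the subsets of $[N]$ by
$$\mu(J)=\begin{cases}
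4B+1 & \text{if } J\in\mathcal F,\\
\nu_r\big/\binom{L}{m_r} & \text{if } J\subseteq I \text{ and } |J|=m_r,\\
-1 & \text{if } J=\emptyset,\\
0 & \text{otherwise.}
\end{cases}$$
These cases are disjoint, and only the empty set has negative weight. Let $Z=\sum_J\mu(J)>0$ and
$$x:=\frac1Z\sum_J\mu(J)\,y^J .$$

Over the $m$-subsets of $I$, the averages of $z_j$ and $z_jz_l$ for distinct $j,l\in I$ are $m/L$ and $m(m-1)/(L(L-1))$. By (3), $x$ can therefore be computed in polynomial time. The integer $2L(L-1)n^3Z$ is a common denominator of its entries, and it is polynomially bounded.

**(a)** The equations (1) hold because $x$ is an affine combination of the points $y^J$. An inequality with at most $n-n^\varepsilon<2L$ nodes avoids some $v\in\{s_i,t_i\}$ with $i\in I$. Choose distinct $h,h'\in I\setminus\{i\}$. Then $Zx$ is the vector of Lemma 3 plus a nonnegative combination of points $y^J$ of total weight $Z-2$. Hence $x$ agrees with a point of $\mathcal P^n_{LO}$ on all arcs not incident with $v$, and so it satisfies the inequality.

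**(b)** Define $\rho$ by placing weight $\mu(J)/(2Z)$ on each of $O_J^+$ and $O_J^-$, for every $J$. This is a signed representation of $x$.

A set of at most $n/3<L$ nodes avoids both $s_i$ and $t_i$ for some $i\in I$. On this set, $O^\pm_\emptyset$ and $O^\pm_{\{i\}}$ induce the same order. Since $\mu(\{i\})+\mu(\emptyset)\ge0$, assertion (b₁) follows.

For (b₂), fix one of the two signs and put $G(J)=g(x^{O_J^\pm})$. Each coordinate of $x^{O_J^\pm}$ depends on at most two entries of the incidence vector $z$ of $J$. Thus $G$ is a multilinear polynomial in $z$ of degree at most $\sqrt n/5<\sqrt{L/8}<D+1$.

The average of a multilinear monomial of degree $d$ over the $m$-subsets of $I$ is either zero or $\binom md/\binom Ld$. Consequently, the average of $G$ over these subsets is $P(m)$ for a polynomial $P$ of degree at most $D+1$, and $P(0)=G(\emptyset)$.

The weights $\mu$ are constant on the $m$-subsets of $I$. Their total is at least 60 for $m=1$ and for $m=2$, and it equals $\nu_r$ for $m=m_r$. By convexity and Lemma 4(ii),
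$$\sum_{J\ne\emptyset}\mu(J)G(J)^2\ \ge\ 60P(1)^2+60P(2)^2+\sum_r\nu_rP(m_r)^2\ \ge\ G(\emptyset)^2 .$$
Hence $\sum_J\mu(J)G(J)^2\ge0$. Adding over the two signs gives (b₂).

**(c)** Take $A$ as in Lemma 5(i) and put $K=I\cup A$, so that $|K|=k$. Every member of $\mathcal F$ meets $K$ in one or two elements, and $\theta(1)=\theta(2)=0$. By Lemmas 2 and 4(i), the fence and the semi-fence induced by $K$ have slack
$$\frac1Z\Big(\sum_r\nu_r\theta(m_r)-1\Big)<-\frac1{10Z}$$
at $x$.

**(d)** Let $a^\top x\le a_0$ be valid for $\mathcal P^n_{LO}$, where $a$ is integral and the arcs whose coefficient exceeds $B$ in absolute value are pairwise node-disjoint. Suppose that $x$ violates this inequality. We show that $\varphi$ is satisfiable.

We may lower $a_0$ to the maximum of the left-hand side over $\mathcal P^n_{LO}$, which is an integer. Put $F(J)=a_0-a^\top y^J$. Then $2F(J)$ is a nonnegative integer for every $J$. By (3),
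$$F(J)=F(\emptyset)-\sum_j\alpha_jz_j+\sum_{j<l}\beta_{jl}z_jz_l$$
for suitable numbers $\alpha_j$ and $\beta_{jl}=\beta_{lj}$, where
$$2\beta_{jl}=a(t_l,s_j)+a(t_j,s_l)-a(s_j,t_l)-a(s_l,t_j)\in\mathbb Z .$$
Each of $s_1$ and $t_1$ is incident with at most one arc whose coefficient exceeds $B$ in absolute value. So there is $h\in\{2,3,4\}$ with $|\beta_{1h}|\le2B$.

We first prove that $F$ vanishes on $\mathcal F$. Let $S=\sum_{J\in\mathcal F}F(J)$. We have
$$F(\emptyset)=F(\{1\})+F(\{h\})-F(\{1,h\})+\beta_{1h}\le S+2B.\tag{5}$$
Since $x$ violates the inequality,
$$0>\sum_J\mu(J)F(J)\ge(4B+1)S-F(\emptyset)\ge4BS-2B .$$
Thus $S<1/2$, and so $S=0$. The same chain of inequalities gives $F(\emptyset)>0$, and (5) now gives $F(\emptyset)=\beta_{1h}$. Therefore $q:=2F(\emptyset)$ is an integer with $1\le q\le4B$.

Next we construct a $q$-solution of $H$. From $F(\{1\})=F(\{h\})=0$ we get $\alpha_1=\alpha_h=q/2$. For $j\in C$, the equations $F(\{1,j\})=F(\{h,j\})=0$ then give $\beta_{1j}=\beta_{hj}=\alpha_j$. Hence
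$$0\le F(\{1,h,j\})=F(\{1,h\})-\alpha_j+\beta_{1j}+\beta_{hj}=\beta_{1j}.$$
So $w(j):=2\beta_{1j}$ is a nonnegative integer. For every $E\in\mathcal E$,
$$0=2F(E\cup\{1\})-2F(E)=-q+w(E).$$
Thus $w$ is a $q$-solution with $q\le Q$, and $\varphi$ is satisfiable by Lemma 5(ii). ∎

**Corollary 7.** Fix a rational $\varepsilon\in(0,1)$. The following statements hold even for points with properties (a) and (b), and in particular for points satisfying the triangle- and the total-inequalities.

(i) SFENCE is strongly $\mathcal{NP}$-complete, and so is the corresponding problem for the $k$-fences of $\mathcal P^n_{LO}$.

(ii) Let $\mathcal K$ be any class of inequalities valid for $\mathcal P^n$ that contains all semi-fence inequalities and has, for all large $n$, integer coefficients of absolute value at most $n^{\varepsilon/6}$. Deciding whether a point violates a member of $\mathcal K$ is strongly $\mathcal{NP}$-hard. The same holds with $\mathcal P^n_{LO}$ and fences in place of $\mathcal P^n$ and semi-fences.

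(iii) The decision problem in (ii) is also strongly $\mathcal{NP}$-hard for every class of graphical inequalities that contains the fences modulo (1), with no bound on the node weights. This includes the class of reinforced fences.

**Proof.** The problems in (i) belong to $\mathcal{NP}$. In every case, apply Theorem 6 with $c_1$ large enough. If $\varphi$ is satisfiable, a member of the class is violated by (c). Otherwise no member is violated, by (d). For (iii), note that the only arcs whose coefficient can exceed 1 in absolute value are the pairwise node-disjoint arcs $(u_j,v_j)$. ∎

We now show that the exponent in (d) cannot be made arbitrarily large unless $\mathcal{NP}=\text{co-}\mathcal{NP}$. The argument follows the use of flat lattice directions as certificates by Cook, Coullard and Turán [1987] and by Lagarias, Lenstra and Schnorr [1990].

We use the flatness theorem of Reis and Rothvoss [2023]: if a convex body in a space of dimension at most $d$ contains no point of a full-rank lattice $\Lambda$, then some nonzero vector of the dual lattice $\Lambda^*$ varies by at most $d(\log 2d)^{O(1)}$ over the body.

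**Theorem 8.** There is a set $\mathcal L\in\mathcal{NP}$ of rational points $x\in[0,1]^{A_n}$, $n\ge2$, such that:

(i) $\mathcal L$ contains every point that satisfies all inequalities valid for $\mathcal P^n$ with integer coefficients of absolute value at most $n^3$;

(ii) $\mathcal L$ contains no point that violates an inequality valid for $\mathcal P^n$ with coefficients in $\{0,\pm1\}$.

Consequently, if Theorem 6 holds with $n^3$ in place of $n^{\varepsilon/6}$, then $\mathcal{NP}=\text{co-}\mathcal{NP}$.

**Proof.** For bounded $n$, the finitely many tight inequalities with coefficients in $\{0,\pm1\}$ can be checked directly. So assume that $n$ is large.

Let $d=n(n-1)+1$ and let $\Delta$ be the least common denominator of the entries of $x$. Let $K\subseteq\mathbb R^d$ be the polytope of all $(a,a_0)$ with
$$\|a\|_\infty\le1,\qquad a^\top x\ge a_0+1/\Delta,\qquad a^\top x^A\le a_0\ \text{ for all complete pre-orders }A .$$
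If $x$ violates a valid inequality with coefficients in $\{0,\pm1\}$, then $K$ contains an integer point.

A *certificate* for $x$ is a sequence $c_1,\dots,c_r\in\mathbb Q^d$, $r\le d$, with the following properties. Put
$$S_i=\{z: c_1^\top z=\dots=c_i^\top z=0\},\qquad \Lambda_i=S_i\cap\mathbb Z^d,$$
so that $S_0=\mathbb R^d$. For each $i<r$, the vector $c_{i+1}$ takes integer values on $\Lambda_i$ and satisfies $|c_{i+1}^\top z|<1$ on $K\cap S_i$. Finally, $K\cap S_r=\emptyset$.

The integrality condition can be checked in polynomial time using the Hermite normal form. By linear programming duality, each of the other conditions has a proof of polynomial size that uses at most $d+1$ of the inequalities defining $K$. Hence the points having a certificate within a fixed polynomial size bound form a set $\mathcal L\in\mathcal{NP}$. Given a certificate, an integer point of $K$ would lie successively in $S_1,\dots,S_r$, which is impossible. This proves (ii).

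Now let $x$ be as in (i). Put $q=\lfloor n^3/2\rfloor$ and $\gamma=1/(d\Delta)$. Suppose that $c_1,\dots,c_i$ have been chosen and $K\cap S_i\ne\emptyset$. Since $0\notin K$, we have $S_i\ne\{0\}$. Consider the convex body in $S_i$
$$U=\{\lambda z+\gamma v:\ z\in K\cap S_i,\ q\le\lambda\le2q,\ v\in S_i,\ \|v\|_2\le1\}.$$
An integer point $(a,a_0)\in U$ would satisfy
$$\|a\|_\infty\le2q\le n^3,\qquad a^\top x-a_0\ge q/\Delta-\gamma\sqrt d>0,\qquad a^\top x^A-a_0\le\gamma\sqrt d<1\ \text{ for all }A .$$
By integrality it would be a valid inequality violated by $x$, contrary to the assumption on $x$.

So $U$ contains no point of $\Lambda_i$. As $n$ is large, the flatness theorem gives a nonzero $c_{i+1}\in\Lambda_i^*\subseteq S_i$ that varies by less than $q$ over $U$. For $z\in K\cap S_i$, both $qz$ and $2qz$ belong to $U$, and so $|c_{i+1}^\top z|<1$. Since $U$ contains a ball of radius $\gamma$ in $S_i$, we also have $\|c_{i+1}\|_2\le q/\gamma$.

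The dimension of $S_i$ drops at each step, so we obtain a certificate after at most $d$ steps. To bound its size, note that
$$\det\Lambda_{i+1}\le\|c_{i+1}\|_2\det\Lambda_i ,$$
whence $\det\Lambda_i\le(q/\gamma)^d$. Moreover, $(\det\Lambda_i)^2$ is an integer and $(\det\Lambda_i)^2c_{i+1}\in\mathbb Z^d$. The certificate therefore has polynomial size, which proves (i).

With $n^3$ in place of $n^{\varepsilon/6}$, the point of Theorem 6 would belong to $\mathcal L$ exactly when $\varphi$ is unsatisfiable. Unsatisfiability would then be in $\mathcal{NP}$. ∎

**Remark 1.** Theorem 6 gives hardness for every coefficient bound $n^\delta$ with $0<\delta<1/6$, and Theorem 8 excludes such a reduction for $\delta\ge3$ unless $\mathcal{NP}=\text{co-}\mathcal{NP}$. We do not know what happens for the exponents in between.

**Remark 2.** The violation guaranteed in Theorem 6(c) is inverse polynomial in $n$. The theorem does not settle the complexity of finding, at a point of $Q^n$, a semi-fence inequality that is violated by a fixed positive amount.
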